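# Reliable Graphs Almost Always Fail at Their $\binom n2$ Smallest Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger's randomized sparsification rests on the principle that when edges fail at random, the small cuts are the ones that vanish. His bounds measure cuts against the minimum cut, and become vacuous once that cut fails with probability above $n^{-2}$. We determine how far the principle extends.

Suppose the edges of an $n$-vertex graph fail independently and disconnect it with probability $u$. We prove that a cut other than the $\binom n2$ most likely ones fails with probability $O(u^{1+\gamma})$, where $\gamma>0$ and the implied constant are absolute. Examples show that $\binom n2$ cannot be lowered even by one, and that $\gamma$ cannot exceed $1/2$.

Two lower bounds follow. First, up to constants, no graph's disconnection probability falls faster than that of the cycle. Second, the unmodified Contraction Algorithm returns an $\alpha$-minimal cut with probability $\Omega((n\ln^2n)^{-2/\alpha})$. This is optimal within a constant factor when $\alpha\ge\ln\ln n$.

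## 1 Introduction

**1.1 Cuts Under Edge Failures.** Let $G$ be a connected undirected graph on a set $V$ of $n\ge2$ vertices, with positive edge weights $w_e$ and minimum cut value $c$. Each edge fails independently with probability $e^{-w_e}$. A cut *fails* if all its edges do, so smaller cuts are more likely to fail. Write $u$ for the probability that $G$ becomes disconnected and $z$ for the expected number of failed cuts. When all weights are multiplied by $t$, we write $u(t)$ and $z(t)$.

DEFINITION 1.1. *A cut is* $\alpha$-minimal *if its value is at most $\alpha c$. The* leading cuts *are the $\binom n2$ cuts of smallest value, with ties broken arbitrarily.*

Karger [Kar94] estimates minimum cuts by inverting the bounds
$$e^{-c}\le u\le n^2e^{-c}.\tag{1}$$
When $e^{-c}$ is polynomially smaller than $n^{-2}$, counting $\alpha$-minimal cuts also tells us which cuts fail. For larger failure probabilities, the minimum cut can be irrelevant. For example, attach a pendant edge of weight $2\ln(1/\delta)$ to a clique with weighted degrees $\ln(n/\delta)$, where $\delta$ is a small constant. Then $u$ is about $\delta$, and the cut that fails is usually $\Theta(\log n)$ times the minimum. We ask what can be said about the failing cuts when we know only that $u$ is small.

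**1.2 New Results.** Our main result (Theorem 4.1) is that, in every graph,
$$\Pr[\text{some cut that is not leading fails}]=O(u^{1+\gamma}),\qquad\gamma=1/2000 .$$
All constants in this paper are absolute, so the bound is informative once $u$ is below a fixed constant. We have not optimized $\gamma$. The cycle shows that the number $\binom n2$ is exact. A second example shows that even a list of $\Theta(n^3)$ cuts can miss probability $\Omega(u^{3/2})$.

The theorem gives a lower bound that interpolates between the two sides of (1). With $N=\binom n2$, every graph satisfies
$$u(\lambda)\ge N\left(\frac{u}{KN}\right)^{\lambda}\qquad(\lambda\ge1)$$
for a constant $K$, and the cycle shows that only $K$ can be improved (Theorem 5.2). Combining the two sides of (1) gives only $u(\lambda)\ge(u/n^2)^\lambda$, which loses a factor of order $n^2$ for bounded $\lambda$.

We also revisit Karger's Approximate Contraction Algorithm [Kar94, Lemma 5.1]. It finds an $\alpha$-minimal cut with probability $\Omega(n^{-2/\alpha})$ by watching degrees and stopping early. We show that the plain algorithm, which looks only at its last two vertices, succeeds with probability $\Omega((n\ln^2n)^{-2/\alpha})$ (Theorem 5.3). In particular, one run gives a $(\ln n)$-approximation with constant probability. A simple example shows that neither version can beat $O(n^{-2/\alpha})$.

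**1.3 Related Work.** A graph has at most $\binom n2$ minimum cuts [DKL76], and indeed at most $\binom n2$ cuts of value below $4c/3$ [NNI97]. For fixed $\alpha$ it has $O(n^{\lfloor2\alpha\rfloor})$ $\alpha$-minimal cuts [Kar00]; see [CX26] for recent refinements. The first of these statements is the limit of Theorem 4.1 as the weights of a fixed graph are scaled to infinity.

The upper bound in (1) goes back to Lomonosov and Polesskii [LP71]. Karger [Kar99] showed that near-minimum cuts account for almost all failures when $e^{-c}\le n^{-2-\delta}$. Harris and Srinivasan [HS18] sharpened this analysis. Recent reliability algorithms [CHLP24, CLP25] use tree packings to locate the relevant cuts when $u$ is polynomially small. Karger [Kar20] proved that $z=(1+o(1))u$ below a threshold $u=n^{-\Theta(1/\log\log n)}$. All of these descriptions of the failing cuts need $u$ to tend to zero with $n$.

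We borrow two tools. Lemma 2.1 extends a classical inequality for three cuts [Lov79] to sums over cuts. Its proof is the change of variables that Ellis and Monroe [EM75] introduced for the Ising model. We also use the following theorem of Bandelt and Dress.

LEMMA 1.1. ([BD92]) *Suppose that no three members of a family of bipartitions of an $n$-set induce the three different pairings of some four elements. Then the family has at most $\binom n2$ members.*

## 2 Three Cuts at a Time

For $S\subseteq V$, let $\mu(S)$ be the probability that all edges leaving $S$ fail. Thus $\mu(S)=\mu(V\setminus S)$ and $\mu(\emptyset)=1$. The *mass* of a family of sets is the sum of $\mu$ over it. For disjoint $I$ and $O$, let $\langle I|O\rangle$ be the mass of the sets that contain $I$ and miss $O$. This is symmetric in $I$ and $O$, and is at most $z$ if both are nonempty.

The *trace* of $S$ on $W$ is $S\cap W$. For $X\subseteq W$, the sets with trace $X$ have mass $[X]_W=\langle X|W\setminus X\rangle$. We omit $W$ when it is clear. Note that $[\emptyset]\ge1$. We write $X+v$ for $X\cup\{v\}$.

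LEMMA 2.1. *For all $A,B,C\subseteq W\subseteq V$,*
$$[\emptyset]\,[A]\,[B]\,[C]\le[A\cap B\cap C]\;[A\setminus(B\cup C)]\;[B\setminus(A\cup C)]\;[C\setminus(A\cup B)].$$

*Proof.* Encode four sets $S_0,\dots,S_3$ by vectors $s_x\in\{\pm1\}^4$, where coordinate $i$ of $s_x$ is $-1$ when $x\in S_i$. Then $\prod_i\mu(S_i)$ is a fixed multiple of
$$\exp\Big(\tfrac12\sum_{e=xy}w_e\,s_x\cdot s_y\Big).$$
Let $h_i$ be the sign vector whose only $-1$ is in position $i$. The vectors $h_i/2$ form an orthonormal basis. In this basis, eight of the sixteen sign vectors have one coordinate $\pm2$ and the others zero. The other eight form the multiplicative group of sign vectors with an even number of minus signs. Hence every monomial in the new coordinates has a nonnegative sum over the sixteen vectors.

Expand the exponential in the new coordinates and sum over all $s_x$ with $x\notin W$. The result is a power series with nonnegative coefficients in the coordinates of the $s_x$ with $x\in W$. It cannot decrease when each coordinate is replaced by its absolute value.

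This replacement sends $\pm h_i$ to $h_i$, and every other sign vector to $(1,1,1,1)$. It therefore turns the four traces on the left of the lemma into the four on the right. ∎

Applying the lemma to $A$, $W\setminus B$ and $\emptyset$ gives
$$[A][B]\le[A\cap B][A\cup B].\tag{2}$$
Applying it to $\{w,x\},\{w,y\},\{w,r\}$, where $W$ consists of these four vertices, gives
$$\langle wx|ry\rangle\,\langle wy|rx\rangle\,\langle wr|xy\rangle\le z^4.\tag{3}$$

The next lemma replaces a union bound over many vertices by one over a few. It is the reason that no factor $\log n$ appears in our estimates.

LEMMA 2.2. *Let $I,O,Y$ be disjoint, with $I$ and $O$ nonempty. Let $m=\langle I|O\rangle$, and let $\zeta$ be the mass of the sets that miss $I\cup O$ and meet $Y$. For each integer $k\ge3$ there is $Y'\subseteq Y$ with $|Y'|<k$ and*
$$\langle I|O\cup Y'\rangle-\langle I|O\cup Y\rangle\le m^{1-2/k}\zeta.$$

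*Proof.* Consider any $W\supseteq I$. Put $g(X)=[X]/[\emptyset]$, and for $X\subseteq W\setminus I$ put
$$\rho(X)=\frac{g(I\cup X)}{g(I)g(X)}.$$
For disjoint $X,X'$, Lemma 2.1 applied to the complements in $W$ of $I\cup X$, $I\cup X'$ and $X\cup X'$ gives $\rho(X)\rho(X')\le\rho(X\cup X')$. Applied to $I\cup X$, $I$ and $\emptyset$, it gives $\rho(X)\le g(I)^{-2}$. So among any $k$ vertices of $W\setminus I$, some $y$ has $\rho(\{y\})\le g(I)^{-2/k}$. Since $[\emptyset]\ge1$, this vertex satisfies
$$[I+y]\le[I]^{1-2/k}[y].$$

Start with $Y'=Y$. While $|Y'|\ge k$, take $W=I\cup O\cup Y'$ and delete such a vertex $y$ from $Y'$. This raises $\langle I|O\cup Y'\rangle$ by $[I+y]\le m^{1-2/k}[y]$. The sets counted by $[y]$ miss all remaining vertices of $Y'$, so they are never counted again. The terms $[y]$ therefore sum to at most $\zeta$. ∎

By complementation, the lemma also applies with $Y$ added to $I$ instead of $O$.

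## 3 Chains and Grids

A minimum cut of a cycle has two ends, and moving one end produces a chain of sets. We now show that similar chains carry almost all of the mass in general. Until Theorem 4.1 we assume $z\le z_0$, for a sufficiently small constant $z_0$. Put $a=0.001$.

DEFINITION 3.1. *A* cell *$P=(I,O,U)$ consists of three disjoint vertex sets, with $I$ and $O$ nonempty. Its members are the sets that contain $I$ and miss $O$, and its mass is $m=\langle I|O\rangle$. It is* full *if $I\cup O\cup U=V$. Its* load *$\zeta=\zeta(P)$ is $z|U|/n$ plus the mass of the sets that miss $I\cup O$ and meet $U$.*

The term $z|U|/n$ will matter only when we count cuts. For $v\in U$ put
$$\zeta_v=\langle v|I\cup O\rangle,\qquad B_v=\min\{\langle I+v|O\rangle,\ \langle I|O+v\rangle\}.$$
For distinct $x,y\in U$, the *quadrant* $(x,y)$ consists of the members that contain $x$ and omit $y$. Its mass is $q(x,y)$. It is *minor* if $q(x,y)\le q(y,x)$.

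Suppose $B_v\le b$ for all $v$ in some $Y\subseteq U$. Apply Lemma 2.2 with $k=3$, once to the vertices of $Y$ that are usually absent and once to those that are usually present. It shows that the members whose trace on $Y$ differs from this majority trace have mass at most
$$4b+2m^{1/3}\zeta.\tag{4}$$

**3.1 Splitting a Cell.** The procedure in Figure 1 has parameters $0<\eta\le0.2$ and $\kappa\ge0$. It produces a finite binary tree of cells.

> Given a cell $(I,O,U)$ of mass $m$ and load $\zeta$:
>
> 1. If $\zeta>m^{1-\eta}$, call the cell *crowded* and stop.
> 2. If $B_v\le m^{1+a}+2\kappa\zeta$ for all $v\in U$, call it *settled* and stop.
> 3. Otherwise call it *split*. Choose $v\in U$ to maximize $B_v+2\kappa\zeta_v$. Put each other $y\in U$ into $U_0$ if $q(v,y)\le q(y,v)$, and into $U_1$ otherwise.
> 4. Recurse on $P_0=(I,\ O\cup U_1+v,\ U_0)$ and $P_1=(I\cup U_0+v,\ O,\ U_1)$.
>
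> **Figure 1: Splitting a Cell**

The sets counted by $\zeta_v$ and by the loads of the two children form disjoint families. Hence
$$\zeta(P_0)+\zeta(P_1)+\zeta_v\le\zeta(P).\tag{5}$$

LEMMA 3.1. *Run the procedure on a cell $(I,O,U)$ of mass $M$ and load $Z$.*

*(i) For $1.1\le s\le2$ and $M'>0$, the sum of $m^s$ over the split cells of mass $m\le M'$ is $O(M\,M'^{\,s-1-a})$.*

*(ii) We can choose one trace on $U$ for each settled cell, and at most four minor quadrants for each split cell, as follows. The traces form a chain. Each quadrant involves the splitting vertex and is disjoint from both children. The members of the root that neither have a chosen trace nor lie in a chosen quadrant have mass*
$$O\big(M^{1+a}+(M^\eta+\kappa)Z\big).\tag{6}$$

*Proof.* At a split cell, the chosen vertex has $B_v>m^{1+a}$. So the masses $m_0,m_1$ of the children sum to at most $m$, and each is at most $m(1-m^a)$. With $\sigma=s-1-a$ we get
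$$m_0^{1+\sigma}+m_1^{1+\sigma}\le m^{1+\sigma}(1-m^a)^\sigma\le m^{1+\sigma}-\sigma m^s .$$
Telescoping below the topmost cells of mass at most $M'$ proves (i).

For (ii), consider the members of a split cell that omit $v$ but are not in $P_0$. They meet $U_1$. By Lemma 2.2 with $k=3$, all but $m^{1/3}\zeta$ of their mass lies in at most two quadrants $(y,v)$ with $y\in U_1$. Likewise, all but $m^{1/3}\zeta$ of the mass that contains $v$ but is not in $P_1$ lies in at most two quadrants $(v,y)$ with $y\in U_0$. These quadrants are minor and disjoint from both children. A cell that is not crowded has $m^{1/3}\zeta\le m^{1.1}$, so by (i) these remainders total $O(M^{1+a})$.

The leaves have total mass at most $M$ and, by (5), total load at most $Z$. A crowded leaf has $m<\zeta M^\eta$, and we discard it. At a settled leaf we choose the majority trace, losing $O(m^{1+a}+\kappa\zeta)$ by (4).

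Finally, on the root's set $U$, every trace from $P_0$ is contained in every trace from $P_1$. So the chosen traces form a chain. ∎

If incomparable pairs are sufficiently unlikely, the quadrants can be discarded too.

LEMMA 3.2. *Suppose $\kappa>0$ and every cell of the tree satisfies $q(x,y)q(y,x)\le\kappa^2\zeta_x\zeta_y$ for all pairs $x,y$. Then, apart from mass (6), the traces on $U$ of the root's members lie in one chain.*

*Proof.* Consider a cell split at $v$, and another of its vertices $y$. Let $q^-\le q^+$ be the two values $q(v,y)$ and $q(y,v)$. If $\zeta_y\le2\zeta_v$, then $q^-\le\sqrt2\,\kappa\zeta_v$. Otherwise the choice of $v$ gives
$$q^+\ge B_v-B_y\ge2\kappa(\zeta_y-\zeta_v)\ge\kappa\zeta_y,$$
so $q^-\le\kappa\zeta_v$. By (5), the values $\zeta_v$ at the split cells sum to at most $Z$. The chosen quadrants thus have total mass $O(\kappa Z)$. ∎

**3.2 Covering a Quadrant.** A *grid* on $U$ is a family of sets
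$$S(i,j)=R\cup\{x_1,\dots,x_i\}\cup\{y_1,\dots,y_j\},\qquad i,j\ge0,$$
where $R$ is fixed and $x_1,x_2,\dots$ and $y_1,y_2,\dots$ are disjoint sequences of distinct vertices in $U\setminus R$.

A minor quadrant is crossed by the opposite quadrant, which has at least as much mass. Using that quadrant as the third cut in Lemma 2.1 supplies a small $\kappa$.

LEMMA 3.3. *Let $(I,O,U)$ be a full cell with $\zeta\le m^{0.9}$, and let $(x,y)$ be a minor quadrant of mass $q$. Then some grid on $U$ contains all but $O(q^{1+a}+m^{1.1})$ of the quadrant's mass.*

*Proof.* Put $\tau=m^{1.1}$. We may assume $q>7\tau$. Let $\mathcal A$ and $\mathcal B$ be the quadrants $(x,y)$ and $(y,x)$. Call $v\in U\setminus\{x,y\}$ *undecided* in a quadrant if the members containing $v$ and those omitting $v$ both have mass above $\tau$.

No $v$ is undecided in both quadrants. Otherwise, take $W=I\cup O\cup\{x,y,v\}$. Inequality (2) for $I+x+v$ and $I+y+v$ gives $[I+v]>\tau^2/m$. Lemma 2.1 then gives the contradiction
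$$m^{3.4}=\tau^4/m<[I+x][I+y][I+v]\le[I][x][y][v]\le m\zeta^3\le m^{3.7}.$$

By (4), all but $6\tau$ of the mass of $\mathcal A$ has one fixed trace on the vertices decided in $\mathcal A$. The remaining vertices are decided in $\mathcal B$. Divide them into $Q_1$, those usually absent in $\mathcal B$, and $Q_2$, those usually present. By (4) again, the members of $\mathcal B$ that miss $Q_1$ and contain $Q_2$ have mass at least $\tau$.

Run Figure 1 on the cell $(I+x,O+y,Q_1)$ with $\eta=0.2$ and $\kappa=m^{0.4}$. Let $(I',O',U')$ be any cell of the tree, and mark its quantities with primes. For distinct $v,w\in U'$, take $W=I'\cup O'\cup\{v,w\}$. Lemma 2.1 for $I'+v$, $I'+w$ and $I+y$ gives
$$q'(v,w)\,q'(w,v)\,[I+y]\le[I][v][w][y]\le m\,\zeta'_v\zeta'_w\,\zeta .$$
Here $[I+y]\ge\tau$, and $m\zeta/\tau\le\kappa^2$. So Lemma 3.2 applies. The traces of $\mathcal A$ on $Q_1$ lie in a chain, apart from mass
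$$O\big(q^{1+a}+(q^{0.2}+m^{0.4})m^{0.9}\big)=O(q^{1+a}+m^{1.1}).$$

Complementing all sets exchanges $I$ with $O$, $x$ with $y$, and $Q_1$ with $Q_2$. The same conclusion therefore holds on $Q_2$. Order $Q_1$ and $Q_2$ so that the two chains consist of prefixes. This gives the grid. ∎

## 4 Counting the Cuts

We first build a list $\mathcal L$ of cuts that misses little mass, and then prune it. Put $\gamma=a/2$.

**4.1 Building the List.** Fix a root $r$, and represent each cut by its side that omits $r$. Let $O_1=\{r\}$. For $i=1,\dots,n-1$, choose $b_i\notin O_i$ to maximize $m_i=\langle b_i|O_i\rangle$, and put $O_{i+1}=O_i+b_i$. The *$i$th class* consists of the sets that contain $b_i$ and miss $O_i$. The classes partition the cuts, so $\sum m_i=z$. Also $m_1\ge m_2\ge\cdots$.

Define
$$U_i=\{v\notin O_{i+1}:\langle b_iv|O_i\rangle>m_i^{1+a}\},\qquad P_i=(\{b_i\},\ V\setminus(U_i+b_i),\ U_i).$$
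Apply Lemma 2.2 to the $i$th class, with $Y=V\setminus(O_{i+1}\cup U_i)$ and $k=\lceil\ln(1/m_i)\rceil\ge3$. The part of the class outside $P_i$ has mass at most $km_i^{1+a}+e^2m_iz$. These losses total $O(z^{1+\gamma})$.

The sets $U_i$ overlap little. Given $M$, let $j$ be the first index with $m_j\le M$. For $v\notin O_j$, the sets containing $v$ in classes $j,j+1,\dots$ have mass $\langle v|O_j\rangle\le M$. So each vertex lies in $O(M^{-a})$ of the sets $U_i$ with $M/2<m_i\le M$. The corresponding full cells have total load $O(zM^{-a})$. Summing over $M=z,z/2,z/4,\dots$ gives
$$\sum_i m_i^{2a}\,\zeta(P_i)=O(z^{1+a}).\tag{7}$$

Run Figure 1 on every $P_i$ with $\eta=2a$ and $\kappa=0$. From now on, "cell" refers to these trees. All their cells are full. Cover each chosen quadrant by a grid, using Lemma 3.3.

Two chosen quadrants can overlap only if they belong to the same cell and lie on the same side of its splitting vertex. In that case, remove the first from the second by fixing the membership of one more vertex. Call the resulting disjoint families *pieces*. Each piece is defined by fixing the membership of some vertices. So for any two pieces, some vertex belongs to all members of one and to no member of the other.

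The list $\mathcal L$ contains the chosen set of each settled cell, and the members of each piece that lie in its grid. The cuts outside $\mathcal L$ have mass
$$O(z^{1+\gamma}).\tag{8}$$
Indeed, the losses (6) sum to $O(z^{1+a})$ by (7). In Lemma 3.3, the terms $q^{1+a}$ sum to at most $2z^{1+a}$, and the terms $m^{1.1}$ sum to $O(z^{1+a})$ by Lemma 3.1(i).

**4.2 Pruning the List.** A member of a grid is specified by two vertices. We will use (3) to show that, after pruning, almost all members can be assigned different pairs.

LEMMA 4.1. *If $z\le z_0$, the cuts that are not leading have mass $O(z^{1+\gamma})$.*

*Proof.* Call a split cell *large* if $m>z^{1.01}$, and *small* otherwise. Lemma 3.1(i) with $s=2$ shows that there are $O(z^{1.999}/z^{2.02})=O(z^{-0.021})$ large cells.

A split cell is not crowded, so $1\le|U|\le nm^{0.998}/z$. Lemma 3.1(i) with $s=1.996$ gives
$$\sum_{\text{small cells}}(|U|+1)^2=O\big(n^2z^{-1}z^{1.01\cdot0.995}\big)=O(n^2z^{0.004}).$$
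This bounds both the number of small cells and the total size of their grids. The number of settled cells exceeds the number of split cells by at most $n$. In particular, $|\mathcal L|=O(n^2z^{-0.021})$.

Put $\phi=z^{1.3}$, so that $\phi^3>z^4$.

Suppose first that $n<z^{-0.1}$. The listed cuts of mass below $\phi$ have total mass $O(z^{1.079})$. By (3) and Lemma 1.1, there are at most $\binom n2$ other listed cuts. Together with (8), this proves the lemma.

Now suppose that $n\ge z^{-0.1}$, and put $\varepsilon=z^{0.03}$. Consider the grid of a piece of a large cell. Divide both index ranges into blocks of $\lceil\varepsilon n\rceil$ consecutive values. This gives $O(\varepsilon^{-2})$ boxes. Call a box *heavy* if its members in the piece have mass at least $\phi$. Delete all other boxes. Over all large cells, this loses mass $O(z^{-0.021}\phi/\varepsilon^2)=O(z^{1.2})$.

Call a heavy box *central* if there are heavy boxes strictly to its northeast, northwest, southeast and southwest. Each diagonal running northeast contains at most one heavy box with no heavy box strictly to its northeast. The other directions are similar. So a grid has $O(1/\varepsilon)$ heavy boxes that are not central. Over all large cells, these contain $O(z^{-0.021}\varepsilon n^2)=O(n^2z^{0.009})$ cuts.

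Assign the pair $\{x_i,y_j\}$ to each listed cut $S(i,j)$ in a central box. Within one grid these pairs are distinct. By centrality, each of the four traces on the pair has mass at least $\phi$ within the piece.

Suppose two pieces use the same pair $\{x,y\}$. Take a vertex $w$ that is always present in one piece and always absent in the other. The vertices $r,w,x,y$ are distinct. The first piece gives $\langle wx|ry\rangle\ge\phi$ and $\langle wy|rx\rangle\ge\phi$. The second gives $\langle xy|wr\rangle\ge\phi$. This contradicts (3).

Thus the central boxes contain at most $\binom n2$ listed cuts, and the pruned list has at most $(1+O(z^{0.004}))\binom n2$ members. Keeping only the $\binom n2$ of largest mass loses a further $O(z^{1.004})$. The leading cuts have at least as much mass as those kept. ∎

**4.3 From Expectation to Probability.** It remains to replace $z$ by $u$. We need this at constant $u$, outside the range of [Kar20]. The structure of $\mathcal L$ provides it.

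LEMMA 4.2. *There is a constant $K_0$ such that $z\le K_0u$ whenever $z\le z_0$.*

*Proof.* Suppose the failures leave $k\ge2$ components. The failed cuts are the $2^{k-1}-1$ nonempty unions of components that omit $r$. We claim that only $O(k^5)$ of them belong to the unpruned list $\mathcal L$.

If a failed cut is in class $i$, then $b_i$ is the first vertex of its component in the order $b_1,b_2,\dots$. So at most $k$ classes occur. Fix one of them. Its settled cells give a chain, which contains at most $k+1$ failed cuts. Each of its grids contains at most $(k+1)^2$.

Suppose a chosen quadrant $(x,y)$ of a cell $P$ contains a failed cut. Label $P$ with the ordered pair of components containing $x$ and $y$. No member of a proper descendant of $P$ contains $x$ and omits $y$, because the quadrant is disjoint from both children. The same holds in any cell of the tree incomparable with $P$, since there $x$ and $y$ are fixed on the same side. Hence different cells get different labels. At most $4k^2$ pieces of the class therefore contain failed cuts, and the claim follows.

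So once $k$ exceeds a constant, at least half of the failed cuts lie outside $\mathcal L$. Taking expectations and using (8) gives $z\le O(u)+O(z^{1+\gamma})$. For small $z_0$, the last term is at most $z/2$. ∎

We now drop the assumption on $z$.

THEOREM 4.1. *In every graph, the probability that some cut other than the $\binom n2$ smallest fails is $O(u^{1+\gamma})$, where $\gamma=1/2000$.*

*Proof.* If $z\le z_0$, combine Lemmas 4.1 and 4.2. Otherwise choose $t>1$ with $z(t)=z_0$. Then $u\ge u(t)\ge z_0/K_0$, and the bound is trivial. ∎

## 5 Lower Bounds

**5.1 Two Examples.** Neither a shorter list nor a much smaller error is possible in Theorem 4.1.

THEOREM 5.1. *For each $n\ge3$, Theorem 4.1 is false for lists of $\binom n2-1$ cuts, whatever the constant and the exponent $\gamma>0$. Moreover, for $n=3\ell-1$ with $\ell\ge2$, there are graphs with arbitrarily small $u$ in which, for any list of at most $\ell^3/2$ cuts, an unlisted cut fails with probability $\Omega(u^{3/2})$.*

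*Proof.* On the $n$-cycle with edge failure probability $p\to0$, we have $u=\Theta(p^2)$ for fixed $n$. An omitted minimum cut fails with probability $p^2$.

For the second claim, join two vertices by three internally disjoint paths of length $\ell$. Let each edge fail with probability $x/\ell$, where $x\le1/6$. Disconnection requires two failures, so $u=O(x^2)$. Choosing one edge from each path gives $\ell^3$ cuts. For each of them, exactly its three edges fail with probability at least $(x/\ell)^3/2$. These events are disjoint, so the unlisted ones have total probability at least $x^3/4$. ∎

**5.2 The Connectivity Threshold.** Karger's parametric algorithm samples the point at which a graph becomes connected. We can now bound how sharply that point can be concentrated.

THEOREM 5.2. *Let $N=\binom n2$. There is a constant $K$ such that every graph and every $\lambda\ge1$ satisfy*
$$u(\lambda)\ge N\left(\frac{u}{KN}\right)^\lambda .$$
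*The cycle with edge failure probability $p\le1/n$ satisfies $u(\lambda)\le N(eu/N)^\lambda$.*

*Proof.* Suppose $z\le z_0$. By Lemma 4.1, the leading cuts have mass at least $z/2$. Convexity and Lemma 4.2 give
$$K_0\,u(\lambda)\ge z(\lambda)\ge N\left(\frac{z}{2N}\right)^\lambda .$$
Since $z\ge u$, the bound follows. If $z>z_0$, choose $t>1$ with $z(t)=z_0$ and apply this inequality there. Then use $u(\lambda)\ge u(\lambda t)$ and $u\le1$.

For the cycle, $u\ge Np^2(1-p)^{n-2}\ge Np^2/e$, while $u(\lambda)\le Np^{2\lambda}$. ∎

COROLLARY 5.1. *If $u(t)\ge1/2$, then $u\big((1+x/\ln n)\,t\big)=\Omega(e^{-2x})$ for $0\le x\le\ln n$.*

**5.3 The Contraction Algorithm.** We use the following standard form of the algorithm [Kar93]. Give each edge an independent exponential clock of rate $w_e$. Contract edges as their clocks ring, and return the cut defined by the last two vertices. The edges whose clocks have not rung by time $1$ are distributed as the failed edges above. Each minimum cut is returned with probability at least $n^{-2}$.

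THEOREM 5.3. *For every graph and every $\alpha\ge1$, the Contraction Algorithm returns an $\alpha$-minimal cut with probability $\Omega((n\ln^2n)^{-2/\alpha})$. For $\alpha\ge\ln\ln n$, this is $\Omega(n^{-2/\alpha})$.*

*Proof.* For real $x\ge2$, let $f(x)$ be the infimum of the success probability over graphs with at most $x$ vertices. We show that, for a constant $K\ge2$,
$$f(x)\ge K^{-1}x^{-2/\alpha}\,f\big(K(1+\alpha^{-1}\ln x)\big).\tag{9}$$

Choose a constant $z_1\le\min\{z_0,1/4\}$ so small that, when $z=z_1$, the mass in Lemma 4.1 is at most $\delta=z_1/(4K_0)$. Scaling the weights does not change the output distribution, so assume $z=z_1$. Then $4\delta\le u\le1/4$. Put $D=\ln(x^2/\delta)$.

Suppose $\alpha c\ge D$. The cuts that are not $\alpha$-minimal have mass at most $\delta+x^2e^{-D}=2\delta$. So with probability at least $2\delta$, some cut survives to time $1$ and every surviving cut is $\alpha$-minimal. The algorithm then succeeds.

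Suppose instead that $\alpha c<D$, and fix a minimum cut $C$. Form $G'$ by contracting the edges outside $C$ whose clocks ring by time $1$. With probability at least $1/2$, the edges that have rung connect $G$ and at most $4c$ of them belong to $C$. So with probability at least $1/2$, the graph $G'$ has at most $4c+1$ vertices.

Independently of $G'$, no clock of $C$ rings by time $1$ with probability $e^{-c}\ge\delta x^{-2/\alpha}$. In that case the algorithm continues afresh from $G'$, whose minimum cut is still $c$. This proves (9).

Now put $k_1=K(1+\alpha^{-1}\ln n)=O(\ln n)$ and $k_2=K(1+\alpha^{-1}\ln k_1)\le Kk_1^{1/\alpha}$. Applying (9) twice and then $f(k_2)\ge k_2^{-2}$ gives $f(n)\ge K^{-4}(nk_1^2)^{-2/\alpha}$. ∎

Inspecting the intermediate vertices, as the Approximate Contraction Algorithm does, cannot improve the exponent.

THEOREM 5.4. *For every $\alpha\ge1$ and $n\ge6$, there is a weighted $n$-vertex graph in which the probability that any vertex formed during contraction defines an $\alpha$-minimal cut is $O(n^{-2/\alpha})$.*

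*Proof.* Take cycles of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with edge weights $b=\frac\alpha2(1+1/\ln n)$. Join them by a bridge of weight $1$. Since $2b>\alpha$, the bridge is the only $\alpha$-minimal cut.

A vertex defines this cut only if one cycle is completely contracted before the bridge. For a cycle of length $\ell$, that has probability
$$\prod_{j=2}^{\ell}\frac{jb}{jb+1}=O(\ell^{-1/b})=O(n^{-2/\alpha}).\qquad∎$$

## 6 Conclusion

The bound of $\binom n2$ on the number of minimum cuts has a counterpart under random failures. It requires only that the graph be unlikely to fail, and it holds even when the failing cuts are far from minimal. It determines, up to constants, the fastest possible decay of the disconnection probability. It also determines the worst-case success probability of random contraction, up to a constant factor, for $\alpha\ge\ln\ln n$.

Two gaps remain. For smaller $\alpha$, Theorems 5.3 and 5.4 differ by a factor $O((\ln n)^{4/\alpha})$, which comes from conditioning on the survival of a minimum cut. Also, the best exponent in Theorem 4.1 lies between $1/2000$ and $1/2$, and we do not know its value.
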